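# Exact Convergence Thresholds for Irreducible Homogeneous Positive Systems With Regular Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic stability of a homogeneous cooperative system survives every delay with $t-\tau(t)\to\infty$. This paper asks how fast the delay may grow before the system stops forgetting the shape of its initial history. We consider smooth irreducible systems with a positive eigenvector and one unbounded delay, whose derivative has bounded variation and lies in $[0,\alpha]$ with $\alpha<1$. On the boundary of stability, all positive solutions, from all initial times, converge if and only if $\int^\infty\tau^{-3}=\infty$ when the degree of homogeneity is zero, and if and only if $\int^\infty\tau^{-2}=\infty$ when it is positive. For $\tau(t)=t^\gamma$ the thresholds are $\gamma=1/3$ and $\gamma=1/2$. Between them, a system of positive degree converges although its linearization does not. In degree zero, the first test also decides whether all positive solutions of a stable or unstable system are asymptotically proportional. When they are, we give their exact asymptotics.

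## I. Introduction

Transmit powers, concentrations and population sizes are nonnegative, and their models often preserve the order of initial conditions [1]. Such models tolerate delays remarkably well. Mason and Verwoerd [2] showed that constant delays do not affect the stability of a class of homogeneous cooperative systems. Feyzmahdavian, Charalambous and Johansson [3] proved that the homogeneous cooperative system $\dot x(t)=f(x(t))+g(x(t-\tau(t)))$ is asymptotically stable for all delays with $t-\tau(t)\to\infty$ exactly when $f(v)+g(v)<0$ for some $v>0$. They also bounded the decay rates. Later work treats further rate bounds [4], more general monotone systems [5], and exact rates for stable scalar equations [6].

These results concern the size of a solution. Perron–Frobenius theory suggests a second property: an irreducible positive system should forget everything about its initial condition except one scale factor. On the boundary of the stability condition, where $f(v)+g(v)=0$, this means convergence to one of a continuum of equilibria. Consensus is the standard example. Such convergence has been established in many settings with bounded delays (see, e.g., [7], [8]). Unbounded delays can destroy it [9], and proportional delays produce log-periodic oscillations [10]. It is therefore natural to ask which growth rates of the delay preserve it, and whether the degree of homogeneity matters.

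The closest earlier work is scalar and linear. De Bruijn [11], [12] studied equations such as $s^{-a}y'(s)+y(s)-y(s-1)=0$, whose solutions change from convergent to asymptotically periodic (in a corrected variable) at $a=1/2$. Changes of variables relate such equations to equations with unbounded delay [13], and $a=1/2$ corresponds to $\tau(t)=t^{1/3}$. In the scalar linear case, the exponent $1/3$ should thus be credited to de Bruijn. General sufficient conditions for convergence appear in [14]. We know of no corresponding necessary and sufficient test for nonlinear systems, and no earlier appearance of the second threshold found below.

We work with smooth irreducible systems that have a positive eigenvector, and with one regularly growing delay (Assumptions 1 and 2). Solutions may start at any time. The contributions are these.

- For systems of positive degree on the boundary of stability, all positive solutions converge if and only if $\int^\infty\tau^{-2}=\infty$. The error is then $O(1/\int_0^t\tau^{-2})$.
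- For systems of degree zero, all positive solutions are asymptotically proportional if and only if $\int^\infty\tau^{-3}=\infty$. In that case we obtain an asymptotic equivalent for each of them, where [3] gives upper bounds.
- When the relevant integral is finite, any periodic profile introduced sufficiently late persists forever, up to an arbitrarily small error.

The proofs estimate the derivative of a solution, and adapt two ideas from partial differential equations. One is the one-sided bound that homogeneity imposes on time derivatives [15], which also governs the decay of periodic solutions of Burgers' equation [16]. The other is Bernstein's gradient estimate, in the form used for Markov generators [17]. Viewing a long delay interval as a spatial domain is also an established idea [18].

Section II fixes notation, and Section III states the results. Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

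## II. Notation and Preliminaries

### A. Notation

Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the maximum norm. For weights $r_i>0$, the dilation is $\delta_\lambda(x)=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n)$. Given a delay $\tau$, we write
$$\sigma(t)=t-\tau(t),\qquad w^\sigma=w\circ\sigma,\qquad h=1/\tau,\qquad J_\ell(t)=\int_0^t\tau(s)^{-\ell}\,ds .$$

### B. Preliminaries

A vector field $f$ is *cooperative* if its Jacobian is Metzler, that is, nonnegative off the diagonal. It is *homogeneous of degree $p$* if $f(\delta_\lambda x)=\lambda^p\delta_\lambda f(x)$ for all $\lambda>0$. Linear fields have degree zero. We use the following consequence of Kamke's comparison theorem and the method of steps (cf. [1, Chs. 3 and 5]).

**Proposition 1.** *Let $f$ be cooperative and $g$ non-decreasing, both $C^1$ on the open orthant. Let $\tau>0$ be continuous with $\sigma$ increasing. Suppose that positive functions $x,y$ satisfy $\dot x\le f(x)+g(x^\sigma)$ and $\dot y\ge f(y)+g(y^\sigma)$ on $[T,T']$. If $x\le y$ on $[\sigma(T),T]$, then $x\le y$ on $[T,T']$.*

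## III. Homogeneous Cooperative Systems With Growing Delays

### A. Problem Statement

We study the system
$$\mathcal G:\qquad \dot x(t)=f(x(t))+g(x(t-\tau(t))). \tag{1}$$

**Assumption 1.** The delay $\tau$ is positive, unbounded and $C^1$ on $[0,\infty)$. Its derivative has finite total variation and satisfies $0\le\dot\tau\le\alpha<1$.

After a shift of the time origin, this covers every unbounded concave $C^1$ delay with $t-\tau(t)\to\infty$. Examples are $\ln t$, $t^\gamma$ with $0<\gamma<1$, and $\alpha t$. Without some regularity, even very slow growth does not ensure convergence.

**Example 1.** Let $s_{k+1}-s_k=1+2\ln k$ for $k\ge2$. For $k\ge4$, let $\sigma$ rise linearly from $s_{k-2}$ to $s_{k-1}$ on $[s_k,s_k+1]$ and stay constant until $s_{k+1}$. Then $\tau(t)=O(\ln t)$. Start $\dot x=-x+x^\sigma$ at $s_4$, from data in $[1,2]$ with $x(s_3)=1$ and $x(s_4)=2$. The solution stays in $[1,2]$, so $|x(s_{k+1})-x(s_{k-1})|\le k^{-2}$. Since $\sum_{k\ge4}k^{-2}<1$, the even and odd subsequences have different limits.

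**Assumption 2.**

1. The field $f$ is cooperative and $g$ is non-decreasing. Both are $C^2$ on the open orthant and homogeneous of degree $p\ge0$.
2. Each derivative $\partial f_i/\partial x_j$ with $i\ne j$, and each $\partial g_i/\partial x_j$, is either identically zero or everywhere positive on the open orthant. Let $E_f$ and $E_g$ be the sets of arcs $i\to j$ for which they are positive. Then $E_g\neq\emptyset$, and the two sets together form a strongly connected graph.
3. There are $v>0$ and $\kappa\in\mathbb R$ such that
$$f(v)+g(\delta_{e^\kappa}v)=0. \tag{2}$$

We call $\mathcal G$ *critical* if $\kappa=0$. Every point $\delta_\lambda v$ is then an equilibrium.

A *positive solution* is a solution started at any time $T\ge0$ from a continuous, strictly positive function on $[\sigma(T),T]$. If $\kappa=0$ or $p=0$, such solutions exist and remain positive for all $t\ge T$ (Appendix A).

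**Definition 1.** Positive solutions $x$ and $\tilde x$ are *asymptotically proportional* if there is $\lambda>0$ such that $x_i(t)/\tilde x_i(t)\to\lambda^{r_i}$ for all $i$.

### B. Convergence of Critical Systems of Positive Degree

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p>0$ and $\kappa=0$. Then these statements are equivalent.*

*(i) $\int_0^\infty\tau(t)^{-2}\,dt=\infty$.*

*(ii) Every positive solution converges to an equilibrium $\delta_\lambda v$, $\lambda>0$.*

*When they hold, every positive solution satisfies $|x(t)-\delta_\lambda v|=O(1/J_2(t))$.*

*Proof.* See Appendix E.

The test does not involve the dimension, the coupling strengths, the dilation or the value of $p>0$.

### C. Asymptotic Proportionality for Systems of Degree Zero

In degree zero we can treat every $\kappa$. The asymptotics are expressed through the rates for constant delays.

**Proposition 2.** *Let Assumption 2 hold with $p=0$. For every sufficiently large $d$, there is a unique $\eta(d)$ such that (1) with the constant delay $d$ has a solution $\delta_{\exp(-\eta(d)t)}(v_d)$ with $v_d>0$. Moreover, $d\,\eta(d)\to\kappa$. If $\kappa=0$, then $\eta(d)=0$. If $\kappa>0$, then $f(v_d)+g(v_d)<0$.*

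*Proof.* See Appendix C.

Systems with $\kappa>0$ therefore satisfy the stability condition of [3]. Fix a sufficiently large $t_*$ and define
$$\mu(t)=\exp\int_{t_*}^t\eta(\tau(s))\,\psi(\dot\tau(s))\,ds,\qquad \psi(a)=\frac{-a}{\ln(1-a)},\quad\psi(0)=1. \tag{3}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $p=0$. Then these statements are equivalent.*

*(i) $\int_0^\infty\tau(t)^{-3}\,dt=\infty$.*

*(ii) Any two positive solutions are asymptotically proportional.*

*(iii) For every positive solution there is $\lambda>0$ such that $\mu(t)\,(x_i(t)/v_i)^{1/r_i}\to\lambda$ for all $i$.*

*If they hold and $\kappa=0$, then $\mu=1$, and every positive solution satisfies $|x(t)-\delta_\lambda v|=O(e^{-cJ_3(t)})$ for some $c>0$.*

*Proof.* See Appendix F.

For a stable system satisfying (i), formula (3) thus gives the exact decay law, up to a constant determined by the initial history.

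### D. Persistence of Periodic Profiles

Beyond the thresholds, the system can retain an entire function.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose either that $p>0$, $\kappa=0$ and $J_2(\infty)<\infty$, or that $p=0$ and $J_3(\infty)<\infty$. Then there is a continuous function $\vartheta(t)\to\infty$ with the following property. Let $P$ be continuous and $1$-periodic, and let $\varepsilon>0$. If $T$ is sufficiently large, every positive solution satisfying*
$$\max_i\Big|\frac1{r_i}\ln\frac{x_i(t)}{v_i}+\kappa\vartheta(t)-P(\vartheta(t))\Big|<\varepsilon \tag{4}$$
*on $[\sigma(T),T]$ satisfies (4), with $2\varepsilon$ in place of $\varepsilon$, for all $t\ge T$.*

*Proof.* See Appendix D.

**Remark 1.** Theorem 3 produces oscillating solutions from every sufficiently late initial time. We do not claim that they exist for every prescribed initial time.

Evaluating the integrals for power laws gives the next result.

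**Corollary 1.** *Let Assumption 2 hold with $\kappa=0$, and let $\tau(t)=(1+t)^\gamma$ with $0<\gamma<1$.*

*(i) If $p=0$, all positive solutions converge if and only if $\gamma\le1/3$.*

*(ii) If $p>0$, all positive solutions converge if and only if $\gamma\le1/2$. The error is $O(t^{2\gamma-1})$ for $\gamma<1/2$ and $O(1/\ln t)$ for $\gamma=1/2$.*

**Remark 2.** The following picture explains the exponents, but is not used in the proofs. Regard one delay interval as a circle, traversed $1/\tau$ times per unit time. Each passage rotates the profile by an amount of order $1/\tau$ and smooths it with variance of order $1/\tau^2$. The total smoothing is therefore measured by $J_3$. If $p>0$, the rotation depends on the amplitude. Crests and troughs then run into each other, and their total relative displacement is measured by $J_2$.

### E. A Special Case: Positive Linear Systems

Let $f(x)=Ax$ and $g(x)=Bx$, where $A$ is Metzler and Hurwitz, $B\ne0$ is nonnegative, and $A+B$ is irreducible. The Perron root of $A+e^\kappa B$ is negative for very negative $\kappa$. It tends to $+\infty$ with $\kappa$, because some cycle contains an entry of $B$. Hence (2) holds for some $\kappa$ and $v>0$. Every continuous initial function is a difference of positive ones, so Theorems 2 and 3 give the following.

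**Corollary 2.** *Let $A,B$ be as above and let Assumption 1 hold. Then $\mu(t)x(t)$ converges to a multiple of $v$ for every solution of $\dot x=Ax+Bx^\sigma$, from every initial time, if and only if $J_3(\infty)=\infty$. In particular, on a strongly connected graph with $n\ge2$ and weights $c_{ij}\ge0$, the protocol*
$$\dot x_i(t)=\sum_jc_{ij}\big(x_j(t-\tau(t))-x_i(t)\big)$$
*reaches consensus from all initial times and data if and only if $\int_0^\infty\tau^{-3}=\infty$.*

## IV. An Illustrative Example

We strengthen the delayed coupling in the example of [3] until the system becomes critical:
$$f(x)=\begin{bmatrix}-5x_1^3+2x_1x_2\\ x_1^2x_2-4x_2^2\end{bmatrix},\qquad g(x)=\begin{bmatrix}3x_1x_2\\3x_1^4\end{bmatrix}.$$
Assumption 2 holds with $r=(1,2)$, $p=2$, $v=(1,1)$ and $\kappa=0$. Take $\tau(t)=(1+t)^{2/5}$. By Theorem 1, every positive solution converges to a point $(\lambda,\lambda^2)$, with error $O(t^{-1/5})$.

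The linearization at $(1,1)$ has
$$A=\begin{bmatrix}-13&2\\2&-7\end{bmatrix},\qquad B=\begin{bmatrix}3&3\\12&0\end{bmatrix},\qquad (A+B)\begin{bmatrix}1\\2\end{bmatrix}=0.$$
It is a critical system of degree zero, and $J_3(\infty)=5$. By Theorem 3, it has solutions that oscillate forever. The convergence of the original system is therefore a nonlinear effect, even arbitrarily close to an equilibrium.

## V. Conclusions

For irreducible homogeneous cooperative systems with a positive eigenvector and one regular unbounded delay, we have found exact tests for forgetting the initial history. The test is $\int^\infty\tau^{-3}=\infty$ in degree zero, and $\int^\infty\tau^{-2}=\infty$ for critical systems of positive degree. The error estimates in Theorems 1 and 2 are upper bounds, and we have not proved them optimal. Noncritical systems of positive degree, and systems with several delays, are not covered.

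## Appendix

Below, $C$ denotes a constant that may change from line to line. It may depend on the system, the delay and the solution under study, but not on $t$ or on the index $k$.

### A. Logarithmic Coordinates

Put $u_i=r_i^{-1}\ln(x_i/v_i)$ and $X_i(u)=v_ie^{r_iu_i}$. Then (1) becomes
$$\dot u=H(u,u^\sigma),\qquad H_i(u,\bar u)=\frac{f_i(X(u))+g_i(X(\bar u))}{r_iX_i(u)} .$$
The function $H$ is $C^2$ and satisfies
$$H(u+a\mathbf 1,\bar u+a\mathbf 1)=e^{pa}H(u,\bar u),\qquad H(0,\kappa\mathbf 1)=0. \tag{5}$$
Apart from $u_i$, the component $H_i$ depends only on the $u_j$ with $(i,j)\in E_f$ and the $\bar u_j$ with $(i,j)\in E_g$. Its derivatives in these variables are positive.

If $\kappa=0$, the constants $a\mathbf 1$ are solutions, so all solutions are bounded by Proposition 1. If $p=0$, the functions $\pm(a+|H(0,0)|t)\mathbf 1$ are super- and subsolutions. In both cases, solutions are global.

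An *averaging operator* has the form
$$(Lw)_i=\sum_{j:(i,j)\in E_f}a_{ij}(t)\,(w_j-w_i)+\sum_{j:(i,j)\in E_g}b_{ij}(t)\,(w_j^\sigma-w_i),$$
with all weights in $[c,1/c]$ for some $c\in(0,1]$. The differences in these sums are the *arc differences* of $w$ at $i$. Let $\Gamma_i(w)$ be the same expression with each difference squared. With squares taken componentwise,
$$(Lw^2)_i=2w_i(Lw)_i+\Gamma_i(w). \tag{6}$$

Call a function $\phi$ *confined* if $(\phi,\phi^\sigma)$ is bounded for large $t$. When $p=0$, we require this only modulo multiples of $(\mathbf 1,\mathbf 1)$.

Let $u$ be a solution, let $\phi$ be confined and $C^1$, and put $w=u-\phi$. Apply the mean value theorem to $H_i$ between $(\phi+w_i\mathbf 1,\phi^\sigma+w_i\mathbf 1)$ and $(u,u^\sigma)$. By (5),
$$\dot w_i=(Lw)_i+e^{pw_i}H_i(\phi,\phi^\sigma)-\dot\phi_i . \tag{7}$$
As long as $w$ and $w^\sigma$ obey a given bound, $L$ is an averaging operator whose constant $c$ depends only on that bound, on $H$ and on $\phi$.

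### B. Auxiliary Results

Define $t_0=0$, $\sigma(t_{k+1})=t_k$ and $I_k=[t_k,t_{k+1}]$. Then $|I_k|=\tau(t_{k+1})$ and $t_k\to\infty$. Put
$$\|e\|_k=\sum_{l\ge k}\sup_{I_l}|e| .$$
Call $e$ *summable* if this is finite for large $k$. The symbol $\mathcal S$ stands for any summable function.

**Lemma 1.**

*(a) For $t\ge t_1$, $h\le h^\sigma\le h/(1-\alpha)$. Hence, for $\ell=1,2,3$, the quantities $\int_{I_k}h^\ell$ and $\sup_{I_k}h^{\ell-1}$ are comparable uniformly in $k$.*

*(b) The functions $h^\sigma-h$, $\dot\tau h$ and $\varrho-1$ are summable, where $\varrho=\dot\sigma\tau/\tau^\sigma$.*

*(c) The function $\theta(t)=\int_0^t\psi(\dot\tau)h$ satisfies $\theta-\theta^\sigma=1+\mathcal S$ and $\dot\theta=h+\mathcal S$.*

*Proof.* Let $\bar a(t)$ and $\omega(t)$ be the mean and the oscillation of $\dot\tau$ on $[\sigma(t),t]$. Finite variation makes $\omega$ summable. We have $\tau^\sigma=(1-\bar a)\tau$, which gives (a).

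On $I_k$ we have $h^\sigma-h\le h(t_{k-1})-h(t_{k+1})$, and these bounds telescope. Also $h^\sigma-h=\bar ah^\sigma$, so $\dot\tau h\le h^\sigma-h+\omega h$. Finally, $\varrho=(1-\dot\tau)/(1-\bar a)=1+O(\omega)$. This proves (b).

For (c), fix $t$ and put $a=\dot\tau(t)$. For $0\le y\le\tau(t)$, the numbers $\tau(t-y)$ and $\tau(t)-ay$ differ by at most $\omega\tau(t)$, and both are at least $(1-\alpha)\tau(t)$. Since $\psi$ is Lipschitz on $[0,\alpha]$,
$$\theta-\theta^\sigma=\psi(a)\int_0^{\tau(t)}\frac{dy}{\tau(t)-ay}+O(\omega)=1+O(\omega).$$
Moreover, $\dot\theta-h=O(\dot\tau h)$. ∎

**Lemma 2 (maximum principle).** *Let $L$ be an averaging operator, let $t_k\le T<T'$, and let $w\le M\mathbf 1$ on $[\sigma(T),T]$. Suppose that $\dot w_i\le(Lw)_i+e$ whenever $t\in(T,T']$ and $w_i(t)>M$. Then $w_i\le M+C\|e\|_k$ on $[T,T']$ for all $i$. Here $C$ depends only on $c$ and $n$, and $e$ may be set to zero outside $[T,T']$.*

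*Proof.* Let $d_i$ be the length of a shortest $E_f$-path from $i$ to a node with an outgoing $E_g$-arc. Put $q_0=c^2/(4n)$ and $\xi_i=1-q_0^{d_i+1}$. Consider
$$\sum_j a_{ij}(\xi_j-\xi_i)-\sum_j b_{ij}\xi_i. \tag{8}$$
One term is at most $-\frac34cq_0^{d_i}$: that of an $E_g$-arc if $d_i=0$, and that of an arc with $d_j=d_i-1$ otherwise. The positive terms total at most $nq_0^{d_i+1}/c=\frac14cq_0^{d_i}$. After multiplying $\xi$ by a constant, (8) is thus at most $-1$ for all $i$.

Suppose that $w\le M'\mathbf 1$, with $M'\ge M$, up to the left endpoint of $I_l\cap[T,T']$. Let $b>\sup_{I_l}|e|$. At a first time in this interval at which some $w_i$ equals $M'+b\xi_i$, we would have $0\le\dot w_i\le-b+e<0$. Hence the bound increases by at most $|\xi|\sup_{I_l}|e|$ across $I_l$. Summing over $l$ proves the claim. ∎

**Lemma 3 (shadowing).** *Let $\phi$ be confined and $C^1$, with $H(\phi,\phi^\sigma)-\dot\phi$ summable. If $p>0$, let $\dot\phi$ be summable too. Let $0<M<M'$. If $T$ is sufficiently large, every solution with $|u-\phi|\le M$ on $[\sigma(T),T]$ has $|u-\phi|<M'$ on $[T,\infty)$.*

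*Proof.* Until $|w|=|u-\phi|$ first reaches $M'$, (7) reads $\dot w=Lw+e$. The constant $c$, and a summable bound for $e$, can be chosen independently of $u$ and $T$. For $T\ge t_k$, Lemma 2 applied to $\pm w$ gives $|w|\le M+C\|e\|_k$. This is less than $M'$ for large $k$. ∎

For bounded $w$, define the non-increasing sequence
$$\Omega_k=\sup\{w_i(t)-w_j(s):\ t,s\ge t_k,\ 1\le i,j\le n\}.$$

**Lemma 4 (slope controls oscillation).** *Let $w$ be bounded and satisfy $\dot w=Lw+R$, with $L$ averaging and $R$ summable. There is $q<1$ such that, for all large $k$ and all $\beta\ge0$, the inequality $\dot w\ge-\beta h\mathbf 1$ on $[t_k,t_{k+n+2}]$ implies*
$$\Omega_{k+n+1}\le q\,(\Omega_k+\beta+\|R\|_k).$$

*Proof.* Let $M$ and $M'$ be the suprema of $\max_iw_i$ over $t\ge t_k$ and over $t\ge t_{k+n}$. Put $D=M-M'+\beta+\|R\|_k$. By Lemma 2, there are $i$ and $t\in I_{k+n}$ with $w_i(t)\ge M-CD$.

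At such a point, every arc difference at $i$ is at most $CD$. Their weighted sum $\dot w_i-R_i$ is at least $-CD$. Hence each is at least $-CD$, with a larger $C$. The bound $w_j\ge M-CD$ therefore passes to each successor $j$ of $i$, at time $t$ or $\sigma(t)$. Repeat this along paths of at most $n-1$ arcs. Every component then satisfies such a bound at some time in $[t_{k+1},t_{k+n+1}]$.

Integrating $\dot w_j\ge-\beta h$ and using Lemma 1(a) gives $w\ge(M-CD)\mathbf 1$ throughout $I_{k+n+1}$. Lemma 2, applied to $-w$, extends this to all later times. Thus $\Omega_{k+n+1}\le CD$. Since $M-M'\le\Omega_k-\Omega_{k+n+1}$, the claim holds with $q=C/(C+1)$. ∎

**Lemma 5 (slope bound).** *Let $u$ be a confined solution and $\zeta=-\tau\dot u$. Then $(1+pJ_2)\zeta$ is bounded above. If $p=0$, then $\zeta$ is bounded.*

*Proof.* For large $t$, $u$ is $C^2$. Let $L^u$ be the averaging operator whose weights $a_{ij},b_{ij}$ are the derivatives of $H_i$ at $(u,u^\sigma)$. Differentiating (5) in $a$ gives
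$$\partial H_i/\partial u_i=p\dot u_i-\sum_ja_{ij}-\sum_jb_{ij}.$$
Differentiating the equation for $u$ therefore yields
$$\dot\zeta_i=(L^u\zeta)_i+\dot\tau h\,\zeta_i+(\varrho-1)\sum_jb_{ij}\zeta_j^\sigma-ph\,\zeta_i^2 . \tag{9}$$

Put $\Lambda=1+pJ_2$, $W=\Lambda\zeta$ and $\varrho'=\varrho\Lambda/\Lambda^\sigma$. Since $0\le\Lambda-\Lambda^\sigma\le Cph$, the function $\varrho'$ is bounded above and away from zero. Let $L'$ be $L^u$ with $b_{ij}$ replaced by $\varrho'b_{ij}$. Then
$$\dot W_i=(L'W)_i+\Big[\frac{\dot\Lambda}{\Lambda}+\dot\tau h+(\varrho'-1)\sum_jb_{ij}\Big]W_i-\frac{ph}{\Lambda}W_i^2 .$$
By Lemma 1(b), the bracket is at most $e+C_1ph/\Lambda$, with $e\ge0$ summable and $C_1>0$.

Let $M\ge C_1$ bound $W$ above on $I_{k-1}$. Let $W^*$ be the larger of $M$ and the maximum of the components of $W$ on $[t_k,T']$. Wherever $W_i>M$, we have $\dot W_i\le(L'W)_i+eW^*$. Lemma 2 gives $W^*\le M+C\|e\|_kW^*$. For a fixed large $k$, this implies $W^*\le2M$ for every $T'$.

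If $p=0$, then (9) is linear in $\zeta$, and the argument also applies to $-\zeta$. ∎

**Lemma 6.** *If $w$ is bounded, $L$ is averaging and $Lw\to0$, then all arc differences of $w$ tend to zero.*

*Proof.* Suppose that an arc difference at $i_0$ stays away from zero along $s_l\to\infty$. Let $\sigma^k$ denote the $k$th iterate of $\sigma$. Pass to a subsequence along which, for all $j$ and $k\ge0$, the values $w_j(\sigma^k(s_l))$ converge to some $W(j,k)$, and the weights at $\sigma^k(s_l)$ converge.

Form a graph with arcs $(i,k)\to(j,k)$ for $(i,j)\in E_f$ and $(i,k)\to(j,k+1)$ for $(i,j)\in E_g$. At each node, $W$ is a convex combination of its values at the successors, with coefficients at least $c'=c^2/(2n)$. Let $V$ be the set of nodes reachable from $(i_0,0)$, including that node. It meets every level $k$. Let $M_k$ and $m_k$ be the maximum and minimum of $W$ on level $k$ of $V$.

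If $M_k>M_{k+1}$, every successor of a maximizer on level $k$ would again be a maximizer on level $k$. This is impossible, since some path from it uses an $E_g$-arc. Hence $M_k\uparrow M=\sup_VW$. Likewise $m_k\downarrow m=\inf_VW$.

Any two nodes $(j,k),(j',k)$ of $V$ have a common descendant. Indeed, take paths from $j$ and $j'$ to $i_0$ that use $\ell$ and $\ell'$ arcs of $E_g$. There are then closed walks at $i_0$ using $k+\ell$ and $k+\ell'$ such arcs. So both nodes lead to $(i_0,2k+\ell+\ell')$. By invariance under shifts of the level, the least number of steps needed depends only on $(j,j')$. It is therefore bounded by some $N$.

Evaluating $W$ at a common descendant of a maximizer and a minimizer gives
$$M-m\le(c')^{-N}\big[(M-M_k)+(m_k-m)\big]\to0.$$
Thus $W$ is constant on $V$, a contradiction. ∎

### C. Proof of Proposition 2

Let $A_0$ and $B_0$ be the Jacobians of $H$ in its two arguments at $(0,\kappa\mathbf 1)$. The matrix $Q=A_0+B_0$ is irreducible and Metzler, and $Q\mathbf 1=0$. By the Perron–Frobenius theorem, its kernel is $\mathbb R\mathbf 1$ and its range is $\pi^\perp$ for some $\pi>0$. Also $\pi^\top B_0\mathbf 1>0$. Hence $(\chi,K)\mapsto Q\chi+KB_0\mathbf 1$ is invertible on $\{\chi_1=0\}\times\mathbb R$.

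The implicit function theorem gives $C^1$ functions $\chi(h)$ and $K(h)$ of a small parameter $h$, with $\chi(0)=0$ and $K(0)=\kappa$, such that
$$H\big(\chi(h),\chi(h)+K(h)\mathbf 1\big)=-hK(h)\mathbf 1 . \tag{10}$$
If $\kappa=0$, local uniqueness gives $\chi\equiv0$ and $K\equiv0$.

Put $\eta(d)=K(1/d)/d$. By (10), $\chi(1/d)-\eta(d)t\mathbf 1$ solves the system with constant delay $d$. Any other solution lies between two translates of this one, so the rate is unique. If $\kappa>0$, then $\eta(d)>0$ for large $d$. Any solution $\chi-\eta t\mathbf 1$ then has $H(\chi,\chi)\le H(\chi,\chi+\eta d\mathbf 1)=-\eta\mathbf 1<0$, which is the last assertion. ∎

### D. Proof of Theorem 3

Choose a smooth $1$-periodic $P_1$ with $|P-P_1|\le\varepsilon/8$, and put $\Psi(s)=P_1(s)-\kappa s$.

*Case $p>0$.* Here $h$ is summable, by Lemma 1(a). Take $\vartheta=\theta$ and $\phi=P_1(\theta)\mathbf 1$. Then $\dot\phi=O(h)$, $\phi^\sigma=\phi+\mathcal S$ and $H(\phi,\phi)=0$. So $\phi$ satisfies the hypotheses of Lemma 3.

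*Case $p=0$.* Here $h^2$ is summable. In the notation of Appendix C, put $m=\pi^\top\mathbf 1/\pi^\top B_0\mathbf 1$, and choose $z$ with $Qz+mB_0\mathbf 1=\mathbf 1$. Define
$$\vartheta=\theta-mJ_2,\qquad \phi=\Psi(\vartheta)\mathbf 1+h\Psi'(\vartheta)z .$$
Since $J_2-J_2^\sigma=h+O(h^\sigma-h)$, Lemma 1 gives $\vartheta^\sigma=\vartheta-1+mh+\mathcal S$ and $\dot\vartheta=h+\mathcal S$. Using $\Psi(s-1)=\Psi(s)+\kappa$, we obtain
$$\phi^\sigma=(\Psi(\vartheta)+\kappa)\mathbf 1+h\Psi'(\vartheta)(z+m\mathbf 1)+\mathcal S,\qquad \dot\phi=h\Psi'(\vartheta)\mathbf 1+\mathcal S.$$
Thus $\phi$ is confined. By (5) and Taylor's formula at $(0,\kappa\mathbf 1)$,
$$H(\phi,\phi^\sigma)=h\Psi'(\vartheta)(Qz+mB_0\mathbf 1)+\mathcal S=\dot\phi+\mathcal S.$$
Again Lemma 3 applies.

In both cases, $\dot\vartheta/h$ is eventually bounded below by a positive constant, so $\vartheta\to\infty$. For large $t$, $\phi$ differs from $(P(\vartheta)-\kappa\vartheta)\mathbf 1$ by at most $\varepsilon/4$. Lemma 3 with $M=5\varepsilon/4$ and $M'=7\varepsilon/4$ completes the proof. ∎

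### E. Proof of Theorem 1

If (i) fails, apply Theorem 3 with $P(s)=\sin2\pi s$ and $\varepsilon=1/8$. The resulting solutions do not converge.

Suppose that (i) holds. Any solution $u$ is bounded, and (7) with $\phi=0$ gives $\dot u=Lu$. By Lemma 5, $\dot u\ge-(Ch/\Lambda)\mathbf 1$, where $\Lambda=1+pJ_2$. Lemma 4 yields
$$\Omega_{k+n+1}\le q\big(\Omega_k+C/\Lambda(t_k)\big).$$
By Lemma 1(a), $\Lambda(t_{k+n+1})/\Lambda(t_k)\to1$. Since $q<1$, the sequence $\Lambda(t_k)\Omega_k$ is bounded. As $\Lambda\to\infty$, the solution $u$ converges to a multiple of $\mathbf 1$, with error $O(1/J_2)$. ∎

### F. Proof of Theorem 2

Clearly (iii) implies (ii). If (i) fails, apply Theorem 3 with $\varepsilon=1/8$ to the profiles $0$ and $\sin2\pi s$. This gives two solutions whose difference in logarithmic coordinates has no limit, so (ii) fails. It remains to derive (iii) and the error estimate from (i).

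*Step 1: a reference function.* For large $t$, put $\phi=\chi(h)-(\ln\mu)\mathbf 1$. The derivative of $\ln\mu$ is $K(h)\dot\theta$. Lemma 1 therefore gives
$$\ln\mu-\ln\mu^\sigma=K(h)+\mathcal S,\qquad \chi(h^\sigma)=\chi(h)+\mathcal S,\qquad \dot\phi=-hK(h)\mathbf 1+O(\dot\tau h).$$
Hence $\phi$ is confined, and $R=H(\phi,\phi^\sigma)-\dot\phi$ is summable by (10). By Lemma 3, one solution stays at bounded distance from $\phi$. By comparison with its translates, every solution does.

Fix a solution $u$ and put $w=u-\phi$. Since $\chi(h)\to0$, statement (iii) will follow from $\Omega_k\to0$.

The derivative $\dot\tau$ has a limit, and (i) forces this limit to be zero. Thus $\dot\phi=-\kappa h\mathbf 1+o(h)$. With $y=\zeta-\kappa\mathbf 1$, we get
$$\dot w=-hy+o(h). \tag{11}$$
By Lemma 5, $y$ is bounded, so $\dot w\to0$. By (7) and Lemma 6, the arc differences of $w$ tend to zero.

From now on, $L=L^u$, and $\Gamma$ uses its weights. The letter $E$ denotes a nonnegative function of the form $\mathcal S+o(h^2)$, independent of $k$. If $\kappa=0$, then $\phi=R=0$, and the remainder in (11) and all terms $E$ and $o(1)$ below vanish.

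Expand $H_i(\phi+w_i\mathbf 1,\phi^\sigma+w_i\mathbf 1)=H_i(\phi,\phi^\sigma)$ about $(u,u^\sigma)$. Only arc differences enter, so
$$|\dot w_i-(Lw)_i-R_i|\le C_2\Gamma_i(w). \tag{12}$$
Also, (7) gives $|\dot w_i|\le C\Gamma_i(w)^{1/2}+|R_i|$. With (11), this yields
$$h^2y_i^2\le C\Gamma_i(w)+E . \tag{13}$$

*Step 2: a block of intervals.* Fix $S\ge1$. In what follows, the constants $C$ do not depend on $S$, although $E$ may. The notation $o(1)$ refers to $k\to\infty$ with $S$ fixed.

For large $k$, let $k'$ be the first index with $J_3(t_{k'})-J_3(t_k)\ge S$. It exists by (i). Put $T=t_{k+2}$, $T'=t_{k'+n+2}$ and
$$s(t)=J_3(t)-J_3(t_k)+2(1-\alpha)^{-3}h(t_k)^2 .$$
By Lemma 1(a), for large $k$ we have $k'\ge k+2$, $s\le2S$ on $[t_k,T']$, and $s\le Ch^2$ on $I_{k+1}$. On $[T,T']$ we also have
$$0\le s-s^\sigma\le(1-\alpha)^{-3}h^2\le s/2. \tag{14}$$
Subtract a constant multiple of $\mathbf 1$ from $w$, so that $|w|\le\Omega_k$ on $[t_k,\infty)$. This does not affect (11)–(13).

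*Step 3: two differential inequalities.* Choose $\nu>0$ with $\nu^2/4-C_2\nu\ge1$, and put $G_i=\cosh(\nu w_i)-1$. Then $0\le G_i\le C\Omega_k^2$. For large $k$, all arc differences are at most $1/(2\nu)$ in absolute value. Taylor's formula then gives
$$(LG)_i\ge\nu\sinh(\nu w_i)(Lw)_i+\tfrac14\nu^2\cosh(\nu w_i)\Gamma_i(w).$$
Combining this with (12), we find
$$\dot G_i-(LG)_i\le-\Gamma_i(w)+C|R_i| . \tag{15}$$

Next put $Y_i=sy_i^2$. By (9), $\dot y=Ly+F$, where $|F_i|\le e\,(|y_i|+|y^\sigma|+|\kappa|)$ and $e\ge0$ is summable. By (6),
$$\dot Y_i-(LY)_i=h^3y_i^2-s\Gamma_i(y)+(s-s^\sigma)\sum_jb_{ij}(y_j^\sigma)^2+2sy_iF_i .$$
We have $\sum_jb_{ij}(y_j^\sigma)^2\le2\Gamma_i(y)+Cy_i^2$. By (14), the terms containing $\Gamma_i(y)$ have a nonpositive sum, and $s\le2s^\sigma$. Therefore
$$\dot Y_i-(LY)_i\le Ch^2y_i^2+Ce\,\big(Y_i+|Y^\sigma|+\kappa^2S\big). \tag{16}$$

*Step 4: the gradient estimate.* Let $Z=Y+C_3G$, and let $Z^*$ be the maximum of $|Z|$ on $[t_{k+1},T']$. If the constant $C_3$ is large enough, (13), (15) and (16) give
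$$\dot Z_i\le(LZ)_i+CeZ^*+E\qquad\text{on }[T,T'].$$
On $I_{k+1}=[\sigma(T),T]$, (13) and $s\le Ch^2$ give $|Z|\le C\Omega_k^2+o(1)$. By Lemma 1(a), the sum of $\sup_{I_l}h^2$ over the intervals of $[T,T']$ is at most $CS$. The corresponding sum for $E$ is thus $o(1)$. Lemma 2 now yields
$$Z^*\le C\Omega_k^2+C\|e\|_kZ^*+o(1).$$
Hence $Z^*\le C\Omega_k^2+o(1)$ for large $k$. On $[t_{k'},T']$ we have $s\ge S$, so (11) gives
$$\tau|\dot w|\le C\,\Omega_k/\sqrt S+o(1)\qquad\text{on }[t_{k'},T'].$$

*Step 5: contraction.* Apply Lemma 4 to (7) at the index $k'$. We obtain
$$\Omega_{k'+n+1}\le q\big(1+C/\sqrt S\big)\Omega_k+o(1).$$
Fix $S$ so large that $q'=q(1+C/\sqrt S)<1$. The limit of $\Omega_k$ is then at most $q'$ times itself, so it is zero. This proves (iii).

If $\kappa=0$, the term $o(1)$ is absent. Each block then reduces $\Omega$ by the factor $q'$, while $J_3$ increases by at most $2S$. Iterating gives the bound $O(e^{-cJ_3(t)})$. ∎
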